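# High Dimensional Semi-verified Mean Estimation with Two Trusted Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

When most workers in a distributed learning system are Byzantine, the master has to consult trusted data. Liu et al. obtain a dimension-free error from $p>8/\alpha$ linear measurements of a trusted gradient, where $\alpha$ is the fraction of honest workers. We determine how far $p$ can be reduced. If $s$ and $\tau$ are the noise levels of the honest workers and of the trusted gradient, the minimax error with $p$ nonadaptive measurements is, in high dimension,

$$\Theta\big(s\,\alpha^{-1/\min(p,2)}+\tau\,\alpha^{-1/2-1/p}\big).$$

Thus two measurements already attain the error of Liu et al. when $\tau\le s\sqrt\alpha$. Under strong contamination, this only requires the master to hold as many samples as one worker. A single measurement always loses a factor of order at least $\alpha^{-1/2}$.

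The upper bound rests on a strengthening of list-decodable mean estimation. Optimal list decoders return $O(1/\alpha)$ balls, *each* of squared radius $O(s^2/\alpha)$. We find, in polynomial time, $O(1/\alpha)$ balls whose squared radii *sum* to $O(s^2/\alpha)$.

## 1 Introduction

In federated learning, a master trains a model from gradients reported by many workers. If only a fraction $\alpha<1/2$ of them are honest, the others can imitate about $1/\alpha$ different honest populations. Some trusted information is then needed to tell which one is real [3].

Liu et al. [13] showed that a low dimensional view of a trusted gradient $X_0$ is enough. They filter the reports, compute a projection $P$ of rank $p>8/\alpha$, and output $PX_0+(I-P)\bar Y$, where $\bar Y$ is the filtered average. Their error is $O((s+\tau)/\sqrt\alpha)$, with $s$ and $\tau$ defined in (1). Their lower bound concerns this error, and does not address how large $p$ must be.

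The parameter $p$ counts the real numbers that the trusted data must disclose in each iteration. Each is a directional derivative of the trusted loss. The count matters when, for example, the trusted data belong to an auditor who answers only a few questions.

In this paper, we prove lower bounds for every $p$ and give polynomial-time estimators that match them. The table shows how many trusted numbers are necessary and sufficient for error $O((s+\tau)/\sqrt\alpha)$ as $\alpha\to0$.

| Estimators | Regime | Trusted numbers |
|---|---|---|
| Affine in $X_0$, as in [13] | all | $\Theta(1/\alpha)$ |
| Nonadaptive | all | $\Theta\big(1+\ln(1/\alpha)/\ln(2+s/\tau)\big)$ |
| Adaptive | $\tau\ge s$ | $\log_{3/2}\ln(1/\alpha)+O(1)$ |
| Adaptive or nonadaptive | $\tau\le s\sqrt\alpha$ | exactly $2$ |

The number two comes from a geometric fact. An attacker can force a list decoder to output $\Omega(1/\alpha)$ candidates, and it can force error $\Omega(s/\sqrt\alpha)$ [7]. We show that the two attacks draw on a common budget: the possible means can be covered by balls of total squared radius $O(s^2/\alpha)$. This set is therefore no larger than a two dimensional surface, and two random coordinates locate a point on it. It can contain a circle of radius $\Omega(s/\alpha)$, so one coordinate does not.

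## 2 Preliminaries

### 2.1 Problem Statement of Distributed Learning

The goal is to minimize $F(w)=\mathbb E f(w,Z)$ over $w\in\mathbb R^d$. In each iteration the master broadcasts $w$. Worker $i\in[m]$ computes an average $X_i$ of $n$ sample gradients and reports a vector $Y_i$, which equals $X_i$ if the worker is honest. An average $X_0$ of $N_A$ trusted sample gradients is also available. Aggregating these vectors is the following problem, with $\mu^*=\nabla F(w)$.

### 2.2 Problem Statement of Semi-verified Mean Estimation with Few Queries

**Definition 1** (following [13]). The vectors $X_1,\dots,X_m$ are i.i.d. with mean $\mu^*$ and covariance at most $(\sigma^2/n)I$. An attacker leaves at least $\alpha m$ of them untouched and replaces the rest arbitrarily, producing $Y=(Y_1,\dots,Y_m)$. Under *additive contamination*, the untouched indices are independent of the values. Under *strong contamination*, they may depend on the values. The vector $X_0$ is independent of all this, with mean $\mu^*$ and covariance at most $(\sigma^2/N_A)I$.

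The parameters $\alpha,\sigma,n,N_A$ are known. We treat both models together by setting

$$\tau=\frac{\sigma}{\sqrt{N_A}},\qquad s=\begin{cases}\sigma/\sqrt n&\text{(additive)},\\ \sigma/\sqrt{\alpha n}&\text{(strong)}.\end{cases}\tag{1}$$

**Definition 2.** A *$p$-query estimator* sees $Y$, private random bits, and $p$ numbers $\langle v_t,X_0\rangle$. It is *nonadaptive* if the vectors $v_t$ depend only on $Y$ and the random bits. It is *adaptive* if $v_t$ may also depend on earlier answers.

The minimax error $R(p)$ is the infimum of all $r$ for which some nonadaptive $p$-query estimator satisfies $\Pr(\|\hat\mu-\mu^*\|>r)\le1/4$ for all distributions and attacks in Definition 1. We define $R^{\rm ad}(p)$ in the same way for adaptive estimators.

## 3 Semi-verified Mean Estimation with Few Queries

Call $\mu$ *plausible* if some set $S\subseteq[m]$ with $|S|\ge\alpha m/2$ satisfies

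$$\frac1{|S|}\sum_{i\in S}(Y_i-\mu)(Y_i-\mu)^T\preceq12s^2I.$$

**Algorithm 1.**

1. Cover the plausible points by closed balls $B(c_j,r_j)$, $j\in[J]$, using Theorem 1. If $J=0$, return $0$.
2. Let $P$ project onto the span of the differences $c_j-c_1$. Draw a $p\times d$ matrix $G$ of independent standard normal entries, and query $z=GPX_0$.
3. Put $\rho_j=\sqrt{r_j^2+J\tau^2}$. Return the center $c_j$ that minimizes $\|z-GPc_j\|/\rho_j$.

The steps have the following roles.

(1) *Covering.* This step uses only the reports. It assigns a large radius only where many reports are concentrated.

(2) *Querying.* The projection preserves distances between centers and discards all but $J$ dimensions of the noise in $X_0$.

(3) *Selection.* A wrong ball at distance $D$ from the truth wins with probability at most about $(\rho_j/D)^p$. The error is therefore governed by $\sum_j\rho_j^p$, which is why individual radii matter.

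## 4 Theoretical Analysis

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which in particular do not depend on $p$. All proofs are in the appendix.

### 4.1 Upper Bound

**Theorem 1.** A deterministic polynomial-time algorithm, given any $Y$, outputs $J\le8/\alpha$ balls that cover all plausible points and satisfy

$$\sum_{j=1}^J r_j^2\lesssim\frac{s^2}{\alpha}.\tag{2}$$

If $m\ge32d/\alpha$, then under either contamination model $\mu^*$ is plausible with probability at least $1-4\cdot2^{-\alpha m/4}\ge63/64$.

The optimal list-decoding guarantee [5, 8] bounds the largest term of (2) by the same quantity. Theorem 1 also shows that the $j$-th largest radius is $O(s/\sqrt{\alpha j})$.

**Theorem 2.** Let $p\ge1$ and $q=\min(p,2)$. Whenever $\mu^*$ is plausible, Algorithm 1 satisfies

$$\mathbb E\big[\|\hat\mu-\mu^*\|^q\mid Y\big]^{1/q}\lesssim s\,\alpha^{-1/q}+\tau\,\alpha^{-1/2-1/p}.\tag{3}$$

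If $m\ge32d/\alpha$, the same bound holds for $R(p)$.

With $p=2$, the bound is $O(s/\sqrt\alpha)$ as soon as $\tau\le s\sqrt\alpha$. This means $N_A\ge n/\alpha$ under additive contamination and $N_A\ge n$ under strong contamination.

For noisier trusted data, adaptivity helps. Define

$$\gamma_p=\frac1{2\,(1-(2/3)^p)},$$

so that $\gamma_1=3/2$, $\gamma_2=9/10$ and $\gamma_p\to1/2$.

**Theorem 3.** If $m\ge32d/\alpha$, then $R^{\rm ad}(p)\lesssim(s+\tau)\,\alpha^{-\gamma_p}$, and a polynomial-time estimator attains this bound.

### 4.2 Minimax Lower Bound

**Theorem 4.** Let $\alpha\le1/8$, $m\ge32/\alpha$ and $d\ge(1+ps^2/\tau^2)/\alpha$. Under either contamination model,

$$R(p)\gtrsim s\,\alpha^{-1/\min(p,2)}+\tau\,\alpha^{-1/2-1/p},\tag{4}$$

$$R^{\rm ad}(p)\gtrsim s\,\alpha^{-1/\min(p,2)}+\tau\,\alpha^{-\gamma_p}.\tag{5}$$

Moreover, consider estimators $b+BX_0$, where $b$ and $B$ depend only on $Y$ and random bits, and $B$ has rank at most $p$. If $1\le p\le1/(20\alpha)$, their minimax error is infinite.

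When $m\ge32d/\alpha$, bound (4) matches (3) for all $p$, $s$ and $\tau$. Bound (5) is tight when $\tau\ge s$ and when $\tau\le s\sqrt\alpha$. The last statement shows that $p\asymp1/\alpha$ is optimal for estimators of the form used in [13]. The table in Section 1 follows by comparing these rates with $(s+\tau)/\sqrt\alpha$.

**Remark.** The bound $R(1)\gtrsim s/\alpha$ already holds in dimension two, even if the query is answered without noise.

## 5 Application to Distributed Learning

Let $g_t$ be the output of Algorithm 1 in iteration $t$.

**Theorem 5.** Suppose that $F$ is $\kappa$-strongly convex and $H$-smooth, and that sample gradients have covariance at most $\sigma^2I$. Let $m\ge32d/\alpha$ and $p\ge2$, and suppose that every iteration uses fresh samples. With probability at least $1-\delta-4T\,2^{-\alpha m/4}$, the iteration $w_{t+1}=w_t-g_t/H$ satisfies

$$\|w_T-w^*\|\le\Big(1-\frac\kappa H\Big)^T\|w_0-w^*\|+\frac{C}{\kappa\sqrt{\delta\alpha}}\big(s+\tau\alpha^{-1/p}\big),$$

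where $w^*$ minimizes $F$ and $C$ is an absolute constant.

For $\tau\le s\sqrt\alpha$, two trusted directional derivatives per iteration therefore give the dimension-free rate of [13] at fixed confidence.

## 6 Conclusion

We have determined the minimax error of semi-verified mean estimation for every number of nonadaptive trusted queries. With accurate trusted data, two queries are necessary and sufficient for the optimal rate. The adaptive rate remains open for $s\sqrt\alpha\ll\tau\ll s$. Our covering algorithm solves semidefinite programs and has very large constants, so a practical version also remains to be found.

# Appendix

## A Related Work

**List-decodable mean estimation.** Charikar et al. [3] introduced the semi-verified model. Under bounded covariance, lists of size $O(1/\alpha)$ can achieve error $O(s/\sqrt\alpha)$ efficiently [5, 8], and this is optimal [7]. Chen et al. [4] trade longer lists for smaller error with Gaussian data. The closest precedent we know for unequal error guarantees is Dmitriev et al. [6]. There the error for a mixture component depends on its weight relative to the outliers. Theorem 1 assumes no mixture structure and bounds all radii jointly.

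**Side information and sparse recovery.** Selecting from a list with a short random hash is a known idea in coding theory [9]. Adaptive recovery of one large coordinate among $K$ takes $\Theta(\log\log K)$ measurements [10, 12]. Theorem 3 adapts the shrinking scheme of [10], including its exponent $3/2$. Parts (d) and (e) of the proof of Theorem 4 use the Gaussian instance of [11, 12]. We analyze it so as to obtain the signal size up to a constant for every $p$.

**Techniques.** Repeatedly halving a radius goes back to [3], and the candidates in Lemma 4 have the form used in [8, 13]. Bounding a list through nearly disjoint sets of samples appears in [4, 7]. Lemma 2 does this across all scales, using a count familiar from well-separated pair decompositions [2]. The passage from a growth condition to a cover, and then to random projections, is modeled on the theorems of Frostman and Marstrand [14]. Lemma 1 uses the barrier method of [1], as does [3].

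## B Comparison with Selection from an Ordinary List

One could run steps 2 and 3 of Algorithm 1 on the output of an existing list decoder, with every radius of order $s/\sqrt\alpha$. The proof of Theorem 2 then gives error $(s+\tau)\alpha^{-1/2-1/p}$. This reaches the optimal rate only at $p\asymp\ln(1/\alpha)$, even with noiseless answers. Theorem 1 removes the factor $\alpha^{-1/p}$ from the first term for all $p\ge2$.

## C Proof of Theorem 1

**Plausibility of the true mean.**

**Lemma 1.** Let $x_1,\dots,x_N\in\mathbb R^d$ be i.i.d. with $\mathbb Ex_ix_i^T\preceq I$, and let $u>0$. With probability at least $1-4\cdot2^{-u}$, one can delete at most $8d+u$ of them so that the rest satisfy $\sum x_ix_i^T\preceq6NI$.

Take $x_i=\sqrt n(X_i-\mu^*)/\sigma$ and $u=\alpha m/4$, so that at most $\alpha m/2$ vectors are deleted. Under additive contamination, apply the lemma to the $N\ge\alpha m$ untouched vectors, of which at least half remain. Under strong contamination, apply it to all $m$ clean vectors; at least $\alpha m/2$ untouched ones remain. In both cases the remaining untouched vectors show that $\mu^*$ is plausible.

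**Notation for the cover.** Rescale so that $12s^2=1$. Let $Q=\frac2{\alpha m}\sum_i\delta_{Y_i}$, a measure of total mass $k=2/\alpha$. For a measure $\nu$, write $|\nu|$ for its mass and

$$\Sigma_c(\nu)=\int(y-c)(y-c)^T\,d\nu(y).$$

Every plausible $\mu$ has a measure $\nu\le Q$ with $|\nu|=1$ and $\Sigma_\mu(\nu)\preceq I$. We will use

$$\Sigma_c(\nu)\preceq2\Sigma_{c'}(\nu)+2|\nu|(c-c')(c-c')^T.\tag{6}$$

Fix $L=700$ and $\epsilon=10^{-16}$. A measure $\nu\le Q$ is a *$\lambda$-witness* for $(c,r)$ if some $A\succeq0$ satisfies

$$\Sigma_c(\nu)\preceq\lambda|\nu|I+A,\qquad\operatorname{tr}A\le\lambda|\nu|r^2.$$

This property is preserved by scaling $\nu$ down and by increasing $\lambda$ or $r$.

An *item* is a triple $(c,r,t)$, with $r>0$ and $t\ge1/2$, such that $(c,r)$ has a 24-witness of mass $t$. A ball $B(c,r)$ is *heavy* if $(c,r,\epsilon r^2)$ is an item.

For a finite family $\mathcal F$ of items, let $t_{\mathcal F}(B)$ be the total mass of the items centered in $B$. Call $\mathcal F$ *sparse* if:

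- **(S1)** $\|c_i-c_j\|\ge L\max(r_i,r_j)$ for all $i\ne j$.
- **(S2)** $t_{\mathcal F}(B(c_i,\rho))\le\rho^2/L^2$ whenever $B(c_i,\rho)$ contains at least two centers.

Subfamilies of sparse families are sparse. The next lemma is the main step.

**Lemma 2.** Let $\mathcal F$ be sparse, with 24-witnesses $\nu_j$ of masses $t_j$. There are disjoint sets $V_j\subseteq\mathbb R^d$ with

$$\sum_j\nu_j(V_j)\ge\frac12\sum_jt_j.$$

Consequently $\sum_jt_j\le2k$ and $|\mathcal F|\le4k$.

To *thin* a list of items, scan it and keep an item if the kept family remains sparse. We always scan in an order in which both $r$ and $t$ are nonincreasing.

**Lemma 3.** Let $\mathcal F$ be the result of thinning. Each rejected item $(c,r,t)$ satisfies one of the following:

- **(a)** $\|c-c_i\|<Lr_i$ for a kept item with $r_i\ge r$.
- **(b)** $t_{\mathcal F}(B(c,\rho))\ge\rho^2/(8L^2)$ for some $\rho\ge Lr$, which the scan finds.

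Finally, let $\mathrm{SDP}(c,r)$ be the program

$$\max|w|\quad\text{subject to}\quad0\le w\le Q,\quad A\succeq0,\quad\Sigma_c(w)\preceq(4|w|+1)I+A,\quad\operatorname{tr}A\le(4|w|+1)r^2.$$

It is bounded and strictly feasible. We compute a feasible pair $(w,A)$ within $1/4$ of the optimum, and call $|w|$ its *value*. If the value is at least $1/2$, then $w$ is a 6-witness for $(c,r)$.

**Lemma 4.** Suppose that $B(c,r)$ contains a plausible point $\mu$. Then the value $t$ of $\mathrm{SDP}(c,r)$ is at least $1/2$. Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue above $t/\sqrt\epsilon$. If $t\le\epsilon r^2$, then one of the $m$ *children* $\Pi Y_i+(I-\Pi)c$ has squared distance at most $11\sqrt\epsilon\,r^2$ from $\mu$.

**Covering by heavy balls.** Start with $r=\sqrt d$ and $\mathcal C=\{Y_1,\dots,Y_m\}$, and repeat these steps.

1. Delete each $c\in\mathcal C$ for which $\mathrm{SDP}(c,r)$ has value below $1/2$.
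2. If $\epsilon r^2<1/2$, record $B(c,(2\epsilon)^{-1/2})$ for every $c\in\mathcal C$ and stop.
3. Thin the items $(c,r,1/2)$, $c\in\mathcal C$. For each rejection of type (b), record $B(c,\rho)$.
4. Put $r'=(L+1)r$. For each kept center $c$, solve $\mathrm{SDP}(c,r')$. If the value is at least $\epsilon r'^2$, record $B(c,r')$. Otherwise generate its children.
5. Replace $\mathcal C$ by the set of all children, and replace $r$ by $r/2$.

We claim that at the start of each pass, every plausible $\mu$ lies in a recorded ball or within $r$ of $\mathcal C$. This holds initially because $\operatorname{tr}\Sigma_\mu(\nu)\le d$.

Suppose that $\|\mu-c\|\le r$ for some $c\in\mathcal C$. By Lemma 4, step 1 retains $c$. If step 2 applies, it covers $\mu$. After step 3, either $\mu$ is covered or it lies within $r'$ of a kept center. In the latter case, step 4 covers $\mu$ or produces a child within $r/2$ of it, since $11\sqrt\epsilon(L+1)^2<1/4$. This proves the claim, and the recorded balls eventually cover all plausible points.

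Every recorded ball is heavy. This is immediate for steps 2 and 4. For step 3, take the kept items centered in $B(c,\rho)$, with 6-witnesses $\nu_j$ and total mass $M\ge\rho^2/(8L^2)$. Lemma 2 gives a measure $\nu=\sum_j\nu_j|_{V_j}\le Q$ with $|\nu|\ge M/2$. By (6), there is an $A\succeq0$ with

$$\Sigma_c(\nu)\preceq12MI+A,\qquad\operatorname{tr}A\le12Mr^2+2M\rho^2\le12M\rho^2.$$

Hence $\nu$ is a 24-witness for $(c,\rho)$. Its mass is at least $\rho^2/(16L^2)\ge\epsilon\rho^2\ge1/2$, so the ball is heavy.

There are $O(\log2d)$ passes. By Lemma 2, each produces at most $4km$ children. Condition (S2) only needs to be checked when $\rho$ is a distance between two centers. The procedure therefore runs in polynomial time, with eigendecompositions treated as exact, as usual.

**Merging the heavy balls.** Thin the items $(c,r,\epsilon r^2)$ of all recorded balls, obtaining $\mathcal F$. Each recorded ball $B(c,r)$ then has an enlargement $B(c,\rho)$ with

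$$t_{\mathcal F}(B(c,\rho))\ge\epsilon\rho^2/L^2.\tag{7}$$

Indeed, take $\rho=r$ for a kept item, $\rho=Lr_i$ in case (a), and the given $\rho$ in case (b).

Scan the enlargements by decreasing radius, selecting each one that is disjoint from those already selected. Output the selected balls with their radii tripled. They cover all enlargements, and hence all plausible points.

The selected balls are disjoint and each contains a center of $\mathcal F$. There are thus at most $4k=8/\alpha$ of them. By (7) and Lemma 2, the squared output radii sum to at most $18kL^2/\epsilon$. Undoing the rescaling proves (2). ∎

It remains to prove the four lemmas.

### Proof of Lemma 1

Start with $M_0=NI$. At step $i$, put $M=M_{i-1}+2I$. If $x_i^TM^{-1}x_i\le1/2$, accept $x_i$ and set $M_i=M-x_ix_i^T$. Otherwise reject it and set $M_i=M$. All these matrices are positive definite, so the accepted vectors satisfy $\sum x_ix_i^T\preceq3NI$.

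The Sherman–Morrison formula gives $\operatorname{tr}M_i^{-1}\le\operatorname{tr}M^{-1}+2x_i^TM^{-2}x_i$. Since $\frac1{a+2}+\frac2{(a+2)^2}\le\frac1a$ for $a>0$,

$$\mathbb E\big[\operatorname{tr}M_i^{-1}\mid M_{i-1}\big]\le\operatorname{tr}M^{-1}+2\operatorname{tr}M^{-2}\le\operatorname{tr}M_{i-1}^{-1}.$$

Thus $\mathbb E\operatorname{tr}M_i^{-1}\le d/N$. By Markov's inequality, each vector is rejected with probability at most $2d/N$. Let $\mathcal A$ be the set of sequences for which at most $4d$ deletions give the bound $3NI$. Then $\Pr(\mathcal A)\ge1/2$.

We now use Talagrand's inequality for control by two points [15, Theorem 3.1.1]. For any set $\mathcal A$ in a product probability space, with probability at least $1-2^{-u}/\Pr(\mathcal A)^2$ there are $a,a'\in\mathcal A$ such that $x_i\in\{a_i,a_i'\}$ for all but at most $u$ indices. Delete these indices, together with those deleted for $a$ and for $a'$. The remaining sum is at most $6NI$. ∎

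### Proof of Lemma 2

*Construction.* We define nested sets $U_l$ of centers for $l\in\mathbb Z$. For all sufficiently negative $l$, the set $U_l$ contains every center. In general, $U_l$ is a maximal subset of $U_{l-1}$ with pairwise distances above $2^l$. Each $c_j$ is then within $2\cdot2^l$ of some point $u_l(j)\in U_l$.

Call $u,u'\in U_l$ *linked at level $l$* if

$$16\cdot2^l\le\|u-u'\|\le44\cdot2^l.$$

Let $V_j$ consist of all $y$ such that $\|y-u_l(j)\|<\|y-u'\|$ for every $l$ and every $u'$ linked to $u_l(j)$ at level $l$.

For $i\ne j$, choose $l$ with $20\cdot2^l\le\|c_i-c_j\|<40\cdot2^l$. Then $u_l(i)$ and $u_l(j)$ are linked, so $V_i$ and $V_j$ are disjoint.

*Counting linked points.* Let $U_l^*$ be the set of points that have a link at level $l$. To each $u\in U_l^*\cap U_{l+7}$, assign one point linked to it. Points of $U_{l+7}$ are more than $128\cdot2^l$ apart. The assigned points are therefore distinct and lie outside $U_{l+7}$, which gives $|U_l^*|\le2|U_l\setminus U_{l+7}|$.

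A center belongs to $U_l\setminus U_{l+7}$ for at most seven values of $l$. Hence

$$\sum_l|U_l^*|\le14|\mathcal F|\le28\sum_jt_j.\tag{8}$$

*Mass lost by one witness.* Draw $y$ from $\nu_j/t_j$, and let $A_j$ be the matrix of this witness. Write $y-c_j=\eta+\xi$, where $\eta$ is the projection onto the eigenvectors of $A_j/t_j$ with eigenvalue above 24. There are at most $r_j^2$ such eigenvectors, so

$$\mathbb E\|\eta\|^2\le48r_j^2,\qquad\mathbb E\,\xi\xi^T\preceq48I.$$

Put $\omega=48\cdot46^2/L^2<0.21$. Then $\Pr(\|\eta\|>Lr_j/46)\le\omega$.

Suppose that $\|\eta\|\le Lr_j/46$ and that $y$ fails the test between $u=u_l(j)$ and a linked point $u'$. Let $v$ be the unit vector from $u$ toward $u'$. Failure gives $\langle y-u,v\rangle\ge8\cdot2^l$, and therefore $\langle y-c_j,v\rangle\ge6\cdot2^l$.

The point $u'$ is a center other than $c_j$, so (S1) gives $Lr_j\le\|u'-c_j\|\le46\cdot2^l$. Thus $\|\eta\|\le2^l$ and $\langle\xi,v\rangle\ge5\cdot2^l$. The last event has probability at most $48/(25\cdot4^l)$.

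*Total loss.* Fix $u'\in U_l^*$. Every item tested against $u'$ at level $l$ is centered in $B(u',46\cdot2^l)$. This ball contains at least two centers, so by (S2) these items have total mass at most $46^2\,4^l/L^2$. Each pair $(l,u')$ therefore causes a loss of at most $\omega/25$. By (8),

$$\sum_j\nu_j(V_j^c)\le\omega\Big(1+\frac{28}{25}\Big)\sum_jt_j\le\frac12\sum_jt_j.$$

Finally, $\sum_j\nu_j(V_j)\le\sum_jQ(V_j)\le k$, which gives the two consequences. ∎

### Proof of Lemma 3

If adding the item violates (S1), then (a) holds. Otherwise (S2) fails for a ball of some radius $\rho/2$. The family was sparse before, so this ball contains $c$ and at least one kept center. In particular, $\rho\ge Lr$ and the ball lies inside $B(c,\rho)$.

The mass in the ball exceeds $\rho^2/(4L^2)$. By the scanning order, kept items carry at least half of it. This gives (b). ∎

### Proof of Lemma 4

Take $\nu\le Q$ with $|\nu|=1$ and $\Sigma_\mu(\nu)\preceq I$, and put $\nu'=\min(\nu,Q-w)$. If $|\nu'|\ge1/2$, then (6) shows that

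$$\big(w+\nu',\ A+2(\mu-c)(\mu-c)^T\big)$$

is feasible. This contradicts the near-optimality of $w$. Hence $\nu''=\nu-\nu'$ has mass above $1/2$. It satisfies $\nu''\le\nu$ and $\nu''\le w$, so $t\ge1/2$.

For a unit vector $v$ with $\Pi v=0$, integrating against $\nu''$ gives

$$\tfrac12\langle v,\mu-c\rangle^2\le2\int\langle v,y-\mu\rangle^2d\nu+2\int\langle v,y-c\rangle^2dw\le2+12t+\frac{2t}{\sqrt\epsilon}.$$

Since $1/2\le t\le\epsilon r^2$, it follows that $\|(I-\Pi)(\mu-c)\|^2\le5t/\sqrt\epsilon\le5\sqrt\epsilon\,r^2$.

Also $\operatorname{tr}A\le6tr^2$, so

$$\int\|\Pi(y-\mu)\|^2d\nu\le\operatorname{rank}\Pi\le6\sqrt\epsilon\,r^2.$$

Some $Y_i$ therefore has $\|\Pi(Y_i-\mu)\|^2\le6\sqrt\epsilon\,r^2$. Adding the two orthogonal errors proves the lemma. ∎

## D Proof of Theorem 2

We first show that for all fixed vectors $a$ and $b$,

$$\|a\|^p\Pr(\|Ga\|\le\|Gb\|)\le(2\|b\|)^p.\tag{9}$$

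This is clear if either vector is zero. Otherwise put $M=(aa^T-bb^T)/(2\|b\|^2)$, so that $I+M\succ0$. By Markov's inequality, the probability is at most

$$\mathbb E\exp\frac{\|Gb\|^2-\|Ga\|^2}{4\|b\|^2}=\det(I+M)^{-p/2}.$$

Inequality (9) follows from

$$\det(I+M)=\frac12\Big(1+\frac{\|a\|^2}{2\|b\|^2}\Big)+\frac{\langle a,b\rangle^2}{4\|b\|^4}\ge\frac{\|a\|^2}{4\|b\|^2}.$$

Now fix $Y$, and let $*$ index a ball containing $\mu^*$. Put $a_j=P(X_0-c_j)$ and $\Lambda=\|a_*\|/\rho_*$. Since $X_0$ is independent of $Y$ and $P$ has rank at most $J$, we have $\mathbb E\Lambda^2\le1$.

If the selected index $\hat\jmath$ equals $j$, then $\|Ga_j\|\le\|Gb\|$ for $b=(\rho_j/\rho_*)a_*$. Summing (9) over $j$ gives

$$\mathbb E\big[\|a_{\hat\jmath}\|^p\mid X_0\big]\le(2\Lambda)^p\sum_j\rho_j^p.$$

As $q\le p$ and $q\le2$, Jensen's inequality yields $(\mathbb E\|a_{\hat\jmath}\|^q)^{1/q}\le2\|\rho\|_p$.

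Since $c_j-c_*=a_*-a_j$, we have $\|\hat\mu-\mu^*\|\le\|a_{\hat\jmath}\|+\|a_*\|+r_*$. Hence

$$\big(\mathbb E\|\hat\mu-\mu^*\|^q\big)^{1/q}\le4\|\rho\|_p\le4\|r\|_p+4\tau J^{1/2+1/p}.$$

For $p\ge2$, Theorem 1 gives $\|r\|_p\le\|r\|_2\lesssim s/\sqrt\alpha$. For $p=1$, it gives $\|r\|_1\le\sqrt J\|r\|_2\lesssim s/\alpha$. This proves (3). Markov's inequality and the plausibility bound in Theorem 1 give the statement about $R(p)$. ∎

## E Proof of Theorem 3

Rescale so that $\max(s,\tau)=1$. Fix $Y$ for which $\mu^*$ is plausible, and let $*$ index a ball containing it. Choose $N_0\asymp1/\alpha$ with $N_0\ge J$ and $N_0\ge\sum_jr_j^2$. Let $L_t=2^{t+6}$, so that $\sum_{t\ge1}1/L_t=1/64$. Define

$$C_1=\prod_{t\ge1}(4L_t^3)^{(2/3)^t}<\infty,\qquad\Delta=(C_1N_0)^{\gamma_p},\qquad N_t=\frac{4L_t^3N_{t-1}^{3/2}}{\Delta}.$$

The numbers $x_t=N_t/\Delta^2$ satisfy $x_t=4L_t^3x_{t-1}^{3/2}$. Thus $x_p\le(C_1x_0)^{(3/2)^p}=\Delta^{-2}$, which means $N_p\le1$. Also $\Delta\ge2\sqrt{N_0}\ge2r_*$.

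**The estimator.** Initially all balls survive. Round $t$ proceeds as follows.

1. Draw a standard Gaussian vector $v_t$ in the span of the differences of the surviving centers.
2. Query $\langle v_t,X_0\rangle$. Add independent $\mathcal N(0,b_t^2)$ noise, with $b_t=L_t\sqrt{N_{t-1}}$, and call the result $z_t$.
3. Retain a surviving ball $j$ if $|z_t-\langle v_t,c_j\rangle|\le L_t(r_j+b_t)$.
4. If no ball survives, return $0$. If at least $N_t$ survive, return the center of a uniformly random survivor.

The procedure stops by round $p$, and round $t$ begins with at most $N_{t-1}$ survivors.

**Removing the noise in $X_0$.** Write $X_0=\mu^*+\xi$, and set $v_t=0$ after stopping. Let $\mathbb P_\xi$ be the law of the run for fixed $\xi$. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\xi)=\sum_t\frac{\mathbb E_0\langle v_t,\xi\rangle^2}{2b_t^2}.$$

Its average over $\xi$ is at most $\sum_t1/(2L_t^2)$. By Pinsker's inequality, assuming $\xi=0$ changes the failure probability by at most $1/64$.

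**The run with $\xi=0$.** By Chebyshev's inequality, ball $*$ is ever discarded with probability at most $\sum_tL_t^{-2}\le1/64$.

Call $j$ *far* if $\|c_j-c_*\|>\Delta$. While both $j$ and $*$ survive, $z_t-\langle v_t,c_j\rangle$ is conditionally Gaussian with standard deviation at least $\Delta-r_*\ge\Delta/2$. If $r_j^2\le N_{t-1}$, ball $j$ therefore passes round $t$ with probability at most

$$\frac{2L_t(r_j+b_t)}{\Delta}\le\frac{N_t}{L_tN_{t-1}}.$$

Let $\ell_j\ge1$ be the first $t\le p$ with $N_t<r_j^2$, or $\infty$ if there is none. For $t\le\ell_j$, the probability that both $j$ and $*$ pass round $t$ is at most $N_t/(L_tN_0)$. This has two consequences.

- Some far $j$ passes round $\ell_j$ together with $*$ with probability at most $\sum_jr_j^2/(L_1N_0)\le1/64$.
- The expected number of far $j$ with $\ell_j>t$ that pass round $t$ together with $*$ is at most $N_t/L_t$. Each is returned in that round with probability at most $1/N_t$. Summed over all rounds, this contributes at most $1/64$.

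Including the event that $\mu^*$ is not plausible, the failure probability is at most $5/64$. Otherwise the error is at most $\Delta+r_*\lesssim\alpha^{-\gamma_p}$. ∎

## F Proof of Theorem 4

Put $\beta=2\alpha$ and $K=\lfloor1/\beta\rfloor\ge4$.

**Lemma 5.** Let $\nu_\theta$ be distributions with means $\mu_\theta$ and covariance at most $(s^2/2)I$. Suppose that one distribution $\bar\nu$ satisfies $\beta\nu_\theta\le\bar\nu$ for all $\theta$. Then for each $\theta$ there are an admissible worker distribution with mean $\mu_\theta$ and an attack under which the law of $Y$ is within $e^{-8}$ of $\bar\nu^{\otimes m}$ in total variation.

*Proof.* Under additive contamination, draw $X_i$ from $\nu_\theta$ and mark each index independently with probability $\beta$.

Under strong contamination, draw $X_i$ from $\beta\nu_\theta+(1-\beta)\delta_{\mu_\theta}$. Its covariance is at most $\alpha s^2I=(\sigma^2/n)I$. The attacker samples the mixture label given $X_i$, and marks $i$ if the label is $\nu_\theta$.

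In both cases, replace the unmarked vectors by independent draws from $(\bar\nu-\beta\nu_\theta)/(1-\beta)$. The result has law $\bar\nu^{\otimes m}$. If fewer than $\alpha m$ indices are marked, the attacker instead changes nothing. By Chernoff's bound, this has probability at most $e^{-\alpha m/4}\le e^{-8}$. ∎

We put a uniform prior on $\theta$. By Lemma 5, it suffices to exhibit a large error with probability at least $1/3$ when $Y$ is independent of $(\theta,X_0)$. Conditioning on $Y$ and the random bits makes the estimator deterministic. We may assume that $p\le d$ and, by Gram–Schmidt, that the queries are orthonormal.

Several parts use the *simplex family* $\nu_\theta=\mathcal N(he_\theta,(s^2/2)I)$, $\theta\in[K]$, with $\bar\nu$ its average. It satisfies Lemma 5 for every $h>0$. For means of the form $\mu_0+he_\theta$, an error below $h/\sqrt2$ identifies $\theta$.

**(a) The bound $s/\alpha$ for one query.** Let $s_0=s/\sqrt2$. For $\theta\in[-\pi,\pi)$, set

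$$\mu_\theta=h(\cos\theta,\sin\theta,0,\dots,0),\qquad\nu_\theta=\mathcal N(\mu_\theta,s_0^2I).$$

The pointwise supremum of these densities has integral

$$\int_0^\infty\frac{x}{s_0^2}\,e^{-(x-h)^2/(2s_0^2)}\,dx\le1+\frac{\sqrt{2\pi}\,h}{s_0}.$$

With $h=s_0(1/\beta-1)/\sqrt{2\pi}\asymp s/\alpha$, the normalized supremum serves as $\bar\nu$.

Let $X_0\sim\mathcal N(\mu_\theta,\tau^2I)$. Rotate the first two coordinates so that the query is orthogonal to $e_2$. The answer then has the same law under $\theta$ and $-\theta$, whose means are $2h|\sin\theta|$ apart. Given this pair, the error is at least $h|\sin\theta|$ with probability at least $1/2$. Since $\Pr(|\sin\theta|\ge1/2)=2/3$, the error is at least $h/2$ with probability at least $1/3$.

**(b) The bound $s/\sqrt\alpha$ for adaptive queries.** We use a variant of the construction in [7, 13]. Put $a=s/\sqrt{2\beta}$. Under $\bar\nu$, the coordinates are independent, equal to $a$ with probability $\beta$ and to $0$ otherwise. For $\theta\in[d]$, let $\nu_\theta$ be $\bar\nu$ conditioned on coordinate $\theta$ being $a$. Then $\mu_\theta=\mu_0+he_\theta$, where $\mu_0$ is the mean of $\bar\nu$ and $h=(1-\beta)a\asymp s/\sqrt\alpha$.

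Let $\mathbb P_\theta$ be the law of the answers when $X_0\sim\mathcal N(\mu_\theta,\tau^2I)$, including the case $\theta=0$. The chain rule gives

$$\frac1d\sum_{\theta=1}^d\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\frac{ph^2}{2\tau^2d}\le\frac18.$$

By Pinsker's inequality, $\theta$ is identified with probability at most $1/d+1/4\le1/2$.

**(c) The bound $\tau/\sqrt\alpha$ for all estimators.** Use the simplex family with $h=\tau\sqrt K$. Let $\theta'$ be an independent uniform index, and put

$$X_0=h\Big(e_\theta+e_{\theta'}-\frac1K\sum_{j\le K}e_j\Big).$$

Given $\theta$, this vector has mean $he_\theta$ and covariance at most $\tau^2I$. It is symmetric in $\theta$ and $\theta'$. Hence $\theta$ is misidentified with probability at least $(1-1/K)/2\ge3/8$.

In the next two parts, rescale so that $\tau=1$ and use the simplex family with $X_0\sim\mathcal N(he_\theta,I)$. We prove a lower bound of order $h$. By (c), we may assume that $h^2\ge K$.

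**(d) The bound $\tau\alpha^{-1/2-1/p}$ for nonadaptive queries.** Take $h^2=K(K/4)^{2/p}/(8e)$. The answer $z\in\mathbb R^p$ satisfies

$$\mathbb E\|z\|^2\le p+ph^2/K\le2ph^2/K.$$

With probability at least $3/4$, it lies in the centered ball of squared radius $8ph^2/K$. This ball has volume at most $(16\pi e\,h^2/K)^{p/2}$. Each conditional density of $z$ is at most $(2\pi)^{-p/2}$. The probability of identifying $\theta$ is therefore at most

$$\frac14+\frac1K\Big(\frac{8e\,h^2}{K}\Big)^{p/2}=\frac12.$$

**(e) The bound $\tau\alpha^{-\gamma_p}$ for adaptive queries.** With $L_t=2^{t+6}$, define

$$c_0=\prod_{t\ge1}L_t^{-(2/3)^{t-1}}>0,\qquad h=(c_0K)^{\gamma_p},\qquad N_0=K,\qquad N_t=\frac{(N_{t-1}/L_t)^{3/2}}{h}.$$

The numbers $x_t=N_t/h^2$ satisfy $x_t=(x_{t-1}/L_t)^{3/2}$. Thus $x_p\ge(c_0x_0)^{(3/2)^p}=h^{-2}$, which means $N_p\ge1$.

Because the queries are orthonormal, the answers are $z_t=h\langle v_t,e_\theta\rangle+\zeta_t$ with fresh standard normal noise $\zeta_t$. Write $\zeta_t=W_tU_t$, where $W_t\sim\chi_3$ and $U_t$ is independent and uniform on $[-1,1]$. Note that $\mathbb E[1/W_t]=\sqrt{2/\pi}<1$.

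Reveal $W_t$ along with $z_t$, which can only help the estimator. The posterior of $\theta$ is then uniform on

$$S_t=\big\{j\in[K]:|z_l-h\langle v_l,e_j\rangle|\le W_l\text{ for all }l\le t\big\}.$$

Condition on a history with $|S_{t-1}|=N\ge N_{t-1}$. Then $\mathbb Ez_t^2\le1+h^2/N\le2h^2/N$. Given $W_t$, the density of $z_t$ equals $|S_t|/(2W_tN)$. Splitting according to whether $|z_t|>a$, with $a=(h^2/N_t)^{1/3}$, gives

$$\Pr(|S_t|\le N_t)\le\frac{2h^2}{Na^2}+\frac{aN_t}{N}\le\frac{3(hN_t)^{2/3}}{N_{t-1}}=\frac3{L_t}.$$

With probability at least $61/64$, we thus have $|S_p|>N_p\ge1$. So $\theta$ is misidentified with probability at least $61/128>1/3$.

Parts (a)–(e) prove (4) and (5).

**(f) Affine estimators.** Use the simplex family with $X_0=he_\theta$. After conditioning, the output lies in a fixed linear subspace of dimension at most $p+1\le1/(10\alpha)\le K/4$. The squared norms of the projections of $e_1,\dots,e_K$ onto this subspace sum to at most $K/4$. At least half of these vectors are therefore at distance at least $1/\sqrt2$ from it. The error is at least $h/\sqrt2$ with probability at least $1/2$, and $h$ is arbitrary. ∎

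## G Proof of Theorem 5

The map $w\mapsto w-\nabla F(w)/H$ fixes $w^*$ and is a contraction with factor $1-\kappa/H$. Hence

$$\|w_T-w^*\|\le\Big(1-\frac\kappa H\Big)^T\|w_0-w^*\|+\frac1H\sum_{t<T}\Big(1-\frac\kappa H\Big)^{T-1-t}\|g_t-\nabla F(w_t)\|.$$

The samples are fresh, so Theorems 1 and 2 apply conditionally on the past. Let $\mathcal E_t$ be the event that $\nabla F(w_t)$ is plausible in iteration $t$. All these events hold with probability at least $1-4T\,2^{-\alpha m/4}$.

By (3), the variable $\|g_t-\nabla F(w_t)\|\mathbf 1_{\mathcal E_t}$ has $L^2$ norm at most $\Delta=C(s+\tau\alpha^{-1/p})/\sqrt\alpha$. With these indicators inserted, the last term of the display has $L^2$ norm at most $\Delta/\kappa$, by Minkowski's inequality. It exceeds $\Delta/(\kappa\sqrt\delta)$ with probability at most $\delta$. ∎
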